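# A Short Convergence Proof for Q-Learning with Enhanced Policy Iteration

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Bertsekas and Yu (2012): in a finite discounted Markovian decision problem, their totally asynchronous, model-free policy iteration algorithm converges with probability 1 to the optimal costs and Q-factors. No hypothesis is added. We divide the error by its running maximum, and show with one scalar lemma that the limit superior $a\le 1$ of the normalized error satisfies $a\le\alpha a$, where $\alpha$ is the discount factor. Boundedness and convergence follow together. Apart from Bellman's equation, the only result quoted is the convergence of martingales with bounded second moments. The same argument proves Tsitsiklis's theorem on asynchronous stochastic approximation with weighted sup-norm contractions, on which the original proof depends.

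*Key words:* Markov decision processes; Q-learning; policy iteration; asynchronous stochastic approximation

*MSC subject classification:* Primary: 90C40, 62L20; secondary: 90C39, 68W15

## 1. Introduction.

Our setting is a Markovian decision problem with states $i=1,\ldots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, transition costs $g(i,u,j)$, and discount factor $\alpha\in(0,1)$. Its optimal costs $J^*$ and optimal Q-factors $Q^*$ satisfy Bellman's equation,

$$Q^*(i,u)=\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha J^*(j)\big),\qquad J^*(i)=\min_{u\in U(i)}Q^*(i,u) \tag{1.1}$$

(see, e.g., Bertsekas and Tsitsiklis [2]). Q-learning (Watkins and Dayan [12]) solves this equation from simulated transitions, minimizing over all controls of the successor state $j$ in each update. Bertsekas and Yu [3] replaced that minimum by $\min\{J(j),Q(j,v)\}$, where $v$ is supplied by an arbitrary policy and $J$ is refreshed from $Q$ only occasionally. Their main result [3, Proposition 4.2] is that $(J,Q)$ converges to $(J^*,Q^*)$, even with random stepsizes and unbounded communication delays.

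The only earlier proof of this result known to us is the original one. It defines a conditionally averaged policy, constructs a weighted norm in which all the associated mappings contract, and estimates the variance of a noise term that depends on the iterates. It then checks that the proofs of two theorems of Tsitsiklis [10] carry over. Most of the work is in those theorems. The first proves boundedness, using a rescaling and a family of restarted noise averages. The second proves convergence by induction over time intervals, with new comparison sequences on each interval.

The aim of this paper is a direct proof that needs none of these constructions. It has two ingredients.

First, $\min\{J^*(j),Q^*(j,v)\}=J^*(j)$ for every $v$. The sampling noise measured at the solution therefore does not involve the policy, the delays, or the iterates.

Second, dividing the error by its running maximum makes it bounded, at the price of an extra factor $\theta_k\in[0,1]$ in its recursion. This factor turns out to be harmless: once the tail of the noise series is added to the iterate, each step is a convex combination of three terms (Equation (3.1) below). One passage to the limit superior then shows that the normalized error tends to zero, which forces the running maximum to stop growing.

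Several of these ideas have antecedents. Measuring the noise at the solution is the approach of Szepesvári and Littman [9], and is the "effective noise" of Wainwright [11]. Tsitsiklis [10] divides the noise by a growing bound on the iterates, and Karandikar and Vidyasagar [6] normalize by the running maximum. Jaakkola et al. [5] and Szepesvári and Littman [9] deduce convergence of a process from convergence of a rescaled version. Absorbing a noise series into the iterate is a classical device (see Kushner and Yin [7]), as are arguments with the limit superior for contractive iterations. Our contribution is to combine these devices, through Equation (3.1), so that a single estimate does all the work. We have not seen this argument elsewhere.

There are also elementary treatments of ordinary Q-learning. Gosavi [4] proves boundedness by induction when the costs are bounded. Regehr and Ayoub [8] prove convergence by constructing the action-replay process of [12] and invoking the Robbins–Monro theorem. Belomestny et al. [1] work from martingale convergence, through a lemma about bounded processes. These results are not stated for the algorithm studied here. Our proof needs no auxiliary decision process, no stochastic approximation theorem, and no prior bound on the iterates.

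In §2 we state the algorithm and the theorem, and §3 contains the whole proof. In §4 we record some further results that the same argument yields.

## 2. The algorithm and its convergence theorem.

**2.1. Model-free optimistic policy iteration.** The algorithm generates vectors $x_k=(J_k,Q_k)$ from an arbitrary, possibly random, $x_0$. A component index $\ell$ is either a *state* $i$ or a *pair* $(i,u)$ with $u\in U(i)$.

At iteration $k$, component $\ell$ is assigned a stepsize $\gamma_{\ell,k}\in[0,1]$ and times $\tau^\ell_{h,k}\in\{0,\ldots,k\}$, one for each component $h$. Its update uses the outdated vector $x_k^{(\ell)}=(J_k^{(\ell)},Q_k^{(\ell)})$, whose $h$th component is $x_{h,\tau^\ell_{h,k}}$. The superscript $(\ell)$ will have the same meaning for other vector sequences.

If $\gamma_{\ell,k}=0$, component $\ell$ is left unchanged. Otherwise it is updated as follows.

(1) For a state $\ell=i$,

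$$J_{k+1}(i)=(1-\gamma_{\ell,k})J_k(i)+\gamma_{\ell,k}\min_{u\in U(i)}Q_k^{(\ell)}(i,u). \tag{2.1}$$

(2) For a pair $\ell=(i,u)$, a successor state $j=j_{\ell,k}$ is drawn. A control $v=v_{\ell,k}\in U(j)$ is then chosen by any randomized rule, which may depend on the history and on $j$, and

$$Q_{k+1}(i,u)=(1-\gamma_{\ell,k})Q_k(i,u)+\gamma_{\ell,k}\Big(g(i,u,j)+\alpha\min\big\{J_k^{(\ell)}(j),Q_k^{(\ell)}(j,v)\big\}\Big). \tag{2.2}$$

Let $\mathcal F_k$ be the $\sigma$-field generated by everything that precedes the draws of iteration $k$. This includes $x_0,\ldots,x_k$ and the stepsizes and delays of iteration $k$. The sampling rule is

$$P(j_{\ell,k}=j\mid\mathcal F_k)=p_{ij}(u)\qquad\text{when }\ell=(i,u)\text{ and }\gamma_{\ell,k}>0. \tag{2.3}$$

This is Algorithm III of [3], which contains Algorithms I and II of that paper.

**2.2. Conditions and statement.** The hypotheses are Conditions 4.1 and 4.3 of [3]. We abbreviate "with probability 1" to "w.p.1."

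**Condition 2.1.** *For all $\ell$ and $h$, $\tau^\ell_{h,k}\to\infty$ as $k\to\infty$, w.p.1.*

**Condition 2.2.** (a) *For every component $\ell$, $\sum_k\gamma_{\ell,k}=\infty$ w.p.1.*

(b) *For every pair $\ell$, $\sum_k\gamma_{\ell,k}^2<\infty$ w.p.1.*

Part (b) does not restrict the stepsizes of the states, and it requires no deterministic bound on the sums.

**Proposition 2.1** (Bertsekas and Yu [3, Proposition 4.2]). *Under Conditions 2.1 and 2.2, the iterates (2.1)–(2.2) converge to $x^*=(J^*,Q^*)$ w.p.1.*

## 3. Convergence analysis.

The proof uses two scalar lemmas. The first is deterministic.

**Lemma 3.1.** *Let $\gamma_k,\theta_k\in[0,1]$, and let the real sequences $\{z_k\}$, $\{r_k\}$, $\{w_k\}$ satisfy*

$$z_{k+1}=\theta_k\big((1-\gamma_k)z_k+\gamma_k(r_k+w_k)\big).$$

*If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_kw_k$ converges, then $\limsup_k|z_k|\le\limsup_k|r_k|$.*

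**Proof.** Let $s_k=\sum_{t\ge k}\gamma_tw_t$, so that $s_k\to0$, and let $y_k=z_k+s_k$. Substituting $\gamma_kw_k=s_k-s_{k+1}$ gives

$$y_{k+1}=\theta_k(1-\gamma_k)\,y_k+\theta_k\gamma_k\,(r_k+s_k)+(1-\theta_k)\,s_{k+1}. \tag{3.1}$$

The three coefficients are nonnegative and sum to 1. Let $c$ be any real number exceeding $\limsup_k|r_k|$. For all large $k$ we have $|r_k+s_k|\le c$ and $|s_{k+1}|\le c$, and hence

$$\big(|y_{k+1}|-c\big)^+\le(1-\gamma_k)\big(|y_k|-c\big)^+,$$

where $t^+=\max\{t,0\}$. Since $1-\gamma_k\le \exp(-\gamma_k)$ and $\sum_k\gamma_k=\infty$, it follows that $\limsup_k|z_k|=\limsup_k|y_k|\le c$. □

The second lemma is standard. We derive it from the fact that a martingale $\{M_k\}$ with $\sup_kE[M_k^2]<\infty$ has a finite limit w.p.1 (Williams [13, Section 12.1]).

**Lemma 3.2.** *Let $\gamma_k\in[0,1]$ be $\mathcal F_k$-measurable, with $\sum_k\gamma_k^2<\infty$ w.p.1. Let $w_k$ be $\mathcal F_{k+1}$-measurable, with $E[w_k\mid\mathcal F_k]=0$ and $E[w_k^2\mid\mathcal F_k]\le C$ for a constant $C$. Then $\sum_k\gamma_kw_k$ converges w.p.1.*

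**Proof.** For a positive integer $N$, let $\gamma_{k,N}=\gamma_k$ if $\sum_{t\le k}\gamma_t^2\le N$, and let $\gamma_{k,N}=0$ otherwise. Then $\gamma_{k,N}$ is $\mathcal F_k$-measurable and $\sum_k\gamma_{k,N}^2\le N$. The partial sums of $\sum_k\gamma_{k,N}w_k$ thus form a martingale with second moments at most $CN$, so they converge w.p.1. On almost every sample path, there is an $N$ such that $\gamma_{k,N}=\gamma_k$ for all $k$. □

**Proof of Proposition 2.1.** Let $\|\cdot\|$ denote the largest absolute value of a component, and $\|\cdot\|_Q$ the same maximum taken over pairs only.

*Step 1: The error recursion.* The error $e_k=x_k-x^*$ satisfies

$$e_{\ell,k+1}=(1-\gamma_{\ell,k})e_{\ell,k}+\gamma_{\ell,k}(r_{\ell,k}+w_{\ell,k}), \tag{3.2}$$

with the following definitions. If $\gamma_{\ell,k}=0$, put $r_{\ell,k}=w_{\ell,k}=0$. Otherwise, for a state $\ell=i$, put $r_{\ell,k}=\min_uQ_k^{(\ell)}(i,u)-J^*(i)$ and $w_{\ell,k}=0$. For a pair $\ell=(i,u)$, with $j$ and $v$ as in (2.2), put

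$$r_{\ell,k}=\alpha\Big(\min\big\{J_k^{(\ell)}(j),Q_k^{(\ell)}(j,v)\big\}-J^*(j)\Big),\qquad w_{\ell,k}=g(i,u,j)+\alpha J^*(j)-Q^*(i,u).$$

The $w_{\ell,k}$ are bounded by a constant, and $E[w_{\ell,k}\mid\mathcal F_k]=0$ by (1.1) and (2.3). Also by (1.1), $J^*(i)=\min_uQ^*(i,u)$ and $J^*(j)=\min\{J^*(j),Q^*(j,v)\}$. Since a minimum changes by no more than the largest change in its arguments,

$$|r_{\ell,k}|\le\|e_k^{(\ell)}\|_Q\quad\text{for a state }\ell,\qquad\quad |r_{\ell,k}|\le\alpha\|e_k^{(\ell)}\|\quad\text{for a pair }\ell. \tag{3.3}$$

*Step 2: Normalization.* Let

$$G_k=\max\{1,\|e_0\|,\ldots,\|e_k\|\},\qquad z_k=e_k/G_k.$$

Then $\|z_k\|\le1$, $0<G_k/G_{k+1}\le1$, and (3.2) becomes

$$z_{\ell,k+1}=\frac{G_k}{G_{k+1}}\left((1-\gamma_{\ell,k})z_{\ell,k}+\gamma_{\ell,k}\Big(\frac{r_{\ell,k}}{G_k}+\frac{w_{\ell,k}}{G_k}\Big)\right).$$

The series $\sum_k\gamma_{\ell,k}w_{\ell,k}/G_k$ vanishes for a state. For a pair it converges w.p.1 by Lemma 3.2, because $G_k\ge1$ is $\mathcal F_k$-measurable. Fix a sample path on which all these series converge and Conditions 2.1 and 2.2(a) hold. Lemma 3.1 gives

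$$\limsup_k|z_{\ell,k}|\le\limsup_k\frac{|r_{\ell,k}|}{G_k}\qquad\text{for every }\ell. \tag{3.4}$$

*Step 3: Passage to the limit.* Let $a=\limsup_k\|z_k\|$ and $b=\limsup_k\|z_k\|_Q$. For $\tau\le k$ we have $|e_{h,\tau}|/G_k\le|z_{h,\tau}|$. Since there are finitely many components, Condition 2.1 gives

$$\limsup_k\frac{\|e_k^{(\ell)}\|}{G_k}\le a,\qquad\limsup_k\frac{\|e_k^{(\ell)}\|_Q}{G_k}\le b. \tag{3.5}$$

By (3.3)–(3.5), $\limsup_k|z_{\ell,k}|$ is at most $b$ for every state and at most $\alpha a$ for every pair. Thus

$$a\le b\le\alpha a.$$

As $a\le1$, we obtain $a=0$, that is, $z_k\to0$. Whenever $G_k>G_{k-1}$ we have $\|z_k\|=1$, so this happens only finitely often. Hence $G_k$ is eventually constant, and $e_k=G_kz_k\to0$. □

## 4. Extensions.

Nothing in this section is needed for Proposition 2.1. It shows that the shorter proof retains the generality of the original method.

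**4.1. Variants of the algorithm.**

(a) *Random costs.* As in [3, footnote 5], the cost in (2.2) may be a random, possibly unbounded, observation. Suppose that given $\mathcal F_k$ it has mean $\sum_jp_{ij}(u)g(i,u,j)$ and variance bounded by a constant. Only $w_{\ell,k}$ changes, and it still satisfies the hypotheses of Lemma 3.2, so the proof stands.

(b) *The deterministic asynchronous algorithm.* Let the stepsizes be 0 or 1, with every component updated infinitely often. Replace the sampled term in (2.2) by its average with weights $p_{ij}(u)\nu_k(v\mid j)$, where $\nu_k$ is any randomized policy. Averaging preserves (3.3) and makes $w_{\ell,k}=0$, so Condition 2.2(b) is not needed. This proves [3, Proposition 3.1], with delays allowed.

(c) *Anticipating choices.* By Lemma 3.2, the series $\sum_k\gamma_{\ell,k}w_{\ell,k}$ all converge w.p.1. Fix a realization of the stepsizes and successor states for which they converge and Condition 2.2(a) holds. By Abel's test, $\sum_k\gamma_{\ell,k}w_{\ell,k}/G_k$ then converges for every nondecreasing sequence $G_k\ge1$. The rest of the proof is deterministic. For this realization, therefore, $x_k\to x^*$ for all initial vectors, all controls $v_{\ell,k}$, and all delays with $\tau^\ell_{h,k}\to\infty$, even if they are chosen with knowledge of the future.

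**4.2. A general stochastic iteration.** For a vector $\zeta$ with positive components, let $\|x\|_\zeta=\max_\ell|x_\ell|/\zeta_\ell$. Consider an iteration in $\mathbb R^m$ of the form

$$x_{\ell,k+1}=(1-\gamma_{\ell,k})x_{\ell,k}+\gamma_{\ell,k}(H_{\ell,k}+w_{\ell,k}).$$

Here $\{\mathcal F_k\}$ is an increasing sequence of $\sigma$-fields, $x_k$ and $\gamma_{\ell,k}\in[0,1]$ are $\mathcal F_k$-measurable, and $w_{\ell,k}$ is $\mathcal F_{k+1}$-measurable. Outdated vectors are defined as in §2.1.

**Proposition 4.1.** *Let Conditions 2.1 and 2.2(a) hold, and let $\sum_k\gamma_{\ell,k}^2<\infty$ w.p.1 for each $\ell$ whose noise sequence is not identically zero. Suppose there are a vector $x^*$ and constants $\beta\in[0,1)$ and $A,B\ge0$ such that, for all $\ell$ and $k$,*

$$|H_{\ell,k}-x^*_\ell|\le\beta\,\zeta_\ell\,\|x_k^{(\ell)}-x^*\|_\zeta,$$

$$E[w_{\ell,k}\mid\mathcal F_k]=0,\qquad E[w_{\ell,k}^2\mid\mathcal F_k]\le A+B\max_{t\le k}\|x_t\|^2.$$

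*Then $x_k\to x^*$ w.p.1.*

**Proof.** After dividing component $\ell$ by $\zeta_\ell$ and adjusting $A$ and $B$, we may assume that every $\zeta_\ell=1$. Equation (3.2) then holds with $r_{\ell,k}=H_{\ell,k}-x^*_\ell$, and $|r_{\ell,k}|\le\beta\|e_k^{(\ell)}\|$.

Define $G_k$, $z_k$, and $a$ as in §3. For $t\le k$ we have $\|x_t\|\le(1+\|x^*\|)G_k$. Hence $w_{\ell,k}/G_k$ has conditional mean zero and conditional second moment at most $A+B(1+\|x^*\|)^2$. Lemmas 3.2 and 3.1 therefore give (3.4). With the first inequality in (3.5), this yields $a\le\beta a$, so $z_k\to0$. As before, $G_k$ is eventually constant and $e_k\to0$. □

Taking $H_{\ell,k}=L_\ell(x_k^{(\ell)})$, for a mapping $L$ with $\|L(x)-x^*\|_\zeta\le\beta\|x-x^*\|_\zeta$, gives Theorem 3 of Tsitsiklis [10]. Letting $L$ vary with $\ell$, $k$, and the history gives the extension used in [3].

## 5. Conclusions.

The convergence theorem of Bertsekas and Yu follows from the one-step bound (3.3), the convex combination (3.1), and martingale convergence. The averaged policies and the weighted norm of the original proof are unnecessary, as are the separate boundedness theorem and the induction over time intervals on which it rests. The same argument covers general weighted sup-norm contractions, including noise whose variance grows with the iterates.
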